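\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Lemma}[1]{Lemma~\ref{lem:#1}}
\newcommand{\Theorem}[1]{Theorem~\ref{thm:#1}}
\newcommand{\Pc}{\mathrm{P}_{\!c}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}_T}
\newcommand{\norm}[1]{\lVert #1 \rVert_2}

\title{The Exact Error Floor of Clipped SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case floor of the average gradient norm of clipped SGD on
$(L_0,L_1)$-smooth functions. For variance $\sigma^2$ and clipping constant $c$, it equals
$\sigma^2/(4c)$ if $\sigma\le 2c$, and $\sigma-c$ otherwise. The previous bound, due to
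\citet{robin}, was $6\min(\sigma^2/c,3\sigma)$. Our convergence theorem improves every term of
that work's rate, with optimal coefficients, and shows that the floor is approached at speed
$T^{-1/2}$, for which we give a matching lower bound. With $\bar\beta=L_0+cL_1$, the stepsize
range grows from $\eta\bar\beta<1$ to $\eta\bar\beta<1+1/\sqrt2$ in general, and to
$\eta\bar\beta<2$ when $\eta cL_1\le1$. The theorem extends to noise having only a moment of
order $p\in(1,2]$. For every such $p$, we also identify the exact worst case in the small-step
limit, as a function of the initial suboptimality.
\end{abstract}

The objectives in this note are differentiable and $(L_0,L_1)$-smooth, meaning that their
curvature may grow with the gradient norm. This class originates in \citet{zhanga}. We work with
its first-order form \citep[Remark 2.3]{zhangb}, as do \citet{koloskova} and \citet{robin}, the
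two analyses closest to ours.

\begin{definition}\label{def:smooth}
We call $f:\R^d\to\R$ $(L_0,L_1)$-smooth when any two points with $L_1\norm{x-y}\le1$ satisfy
\[ \norm{\nabla f(x)-\nabla f(y)}\le\big(L_0+L_1\norm{\nabla f(x)}\big)\norm{x-y}. \]
\end{definition}

Clip-SGD projects each stochastic gradient on a ball before taking a step. We allow heavy-tailed
noise; the setting of the two works above is $p=2$.

\begin{definition}
For $c>0$, the Euclidean projection on the centered ball of radius $c$ is
$\Pc z=z/\max(1,\norm{z}/c)$.
\end{definition}

\begin{definition}
Let $p\in(1,2]$ and $\sigma\ge0$. An oracle is a measurable map
$(x,\xi)\mapsto\nabla f_\xi(x)\in\R^d$ such that $\E_\xi[\nabla f_\xi(x)]=\nabla f(x)$ and
$\E_\xi[\norm{\nabla f_\xi(x)-\nabla f(x)}^p]\le\sigma^p$ at every $x$. Given $x_0\in\R^d$ and
$\eta>0$, the Clip-SGD iterates are
\[ x_{t+1}=x_t-\eta\,\Pc(\nabla f_{\xi_t}(x_t)), \]
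where $\xi_t$ is a copy of $\xi$ independent of $(x_i)_{i\le t}$.
\end{definition}

With $c$ fixed, the gradient need not tend to zero \citep{chen}. For $p=2$,
\citet[Theorems 3.1 and 3.2]{koloskova} use two-point noise to build fixed points with gradient
norm at least $\sigma/12$ for small $c$, and $\sigma^2/(6c)$ for large $c$. From above,
\citet[Theorem 2]{robin} bounds the floor by $6\min(\sigma^2/c,3\sigma)$, and conjectures that
neither these constants nor the factors $2$ in the rate are tight. For $p<2$, high-probability
guarantees at a prescribed clipping level are given by \citet{khah}, and by \citet{nekrasova},
who obtain the size of the neighborhood up to constants for convex problems. \citet{elbakkali}
treat $(L_0,L_1)$-smooth objectives with a tuned level. We close the gap between upper and lower
bounds by means of the quantity
\begin{equation}\label{eq:phi}
\Phi:=\max_{0\le\tau\le1}\big(\sigma\tau^{1-1/p}-c\tau\big)=
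\begin{cases}
\dfrac{(p-1)^{p-1}}{p^p}\,\dfrac{\sigma^p}{c^{p-1}} & \text{if }\sigma\le\dfrac{pc}{p-1},\\[8pt]
\sigma-c & \text{otherwise.}
\end{cases}
\end{equation}

Our first result says that, for small steps, the objective decreases in expectation as soon as
the gradient norm exceeds $\Phi$. Throughout, we write
\[
\bar\beta=L_0+cL_1,\qquad
\omega=1+\Big(1-\frac1{\eta cL_1}\Big)_+^2,\qquad
\theta=\frac{\omega\eta\bar\beta}{2},\qquad
v=\min\big((2c)^{2-p}\sigma^p,\,c^2\big).
\]
The factor $\omega$ accounts for steps longer than $1/L_1$. It equals $1$ when $\eta cL_1\le1$,
in particular when $L_1=0$ or $\eta\bar\beta\le1$, and then $\theta<1$ means $\eta\bar\beta<2$.
In all cases $2\theta\le a+(a-1)_+^2/a$ for $a=\eta\bar\beta$, so $\eta\bar\beta<1+1/\sqrt2$
implies $\theta<1$. For $p=2$, $L_1=0$ and $c\to\infty$, the statement below becomes the descent
inequality of plain SGD \citep[Lemma 4.4]{bottou}, with no loss in the constants.

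\begin{theorem}[Descent above the floor]\label{thm:descent}
Run Clip-SGD on an $(L_0,L_1)$-smooth function $f$, and let $r_t=\norm{\nabla f(x_t)}$.
If $\theta\le1$, then at every step
\[
\E[f(x_{t+1})\mid x_t]-f(x_t)\le-\eta\,\frac{c\,r_t}{c+r_t}\big((1-\theta)r_t-\Phi\big)+\eta\theta v .
\]
\end{theorem}

We do not estimate the norm of the clipping bias. Instead, we bound directly the two quantities
that enter the smoothness inequality. For a random vector $X$ with mean $\mu$ of norm $r$ and
$\E[\norm{X-\mu}^p]\le\sigma^p$, the appendix gives the following, whatever the relative sizes
of $r$, $c$ and $\sigma$.
\begin{itemize}
\item \Lemma{drift}: $\ \mu\cdot\E[\Pc X]\ge\dfrac{cr(r-\Phi)}{c+r}$.
\item \Lemma{second}: $\ \max(1,r/c)\,\E[\norm{\Pc X}^2]\le\mu\cdot\E[\Pc X]+\dfrac{cr\Phi}{c+r}+v$.
\end{itemize}

\begin{proof}
Condition on $x_t$, and set $\mu=\nabla f(x_t)$, $r=r_t$ and $g=\Pc(\nabla f_{\xi_t}(x_t))$.
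The step has length at most $\eta c$, and $\eta cL_1\le2\theta\le2$. The smoothness inequality
(\Lemma{smooth}) therefore applies:
\begin{equation}\label{eq:step}
\E[f(x_{t+1})]-f(x_t)\le-\eta\,\mu\cdot\E[g]+\frac{\omega\eta^2}{2}(L_0+L_1r)\,\E[\norm g^2].
\end{equation}
Since $L_0+L_1r\le\bar\beta\max(1,r/c)$, \Lemma{second} and then \Lemma{drift} give
\begin{align*}
\frac{\E[f(x_{t+1})]-f(x_t)}{\eta}
&\le-(1-\theta)\,\mu\cdot\E[g]+\theta\frac{cr\Phi}{c+r}+\theta v\\
&\le-\frac{cr}{c+r}\big((1-\theta)(r-\Phi)-\theta\Phi\big)+\theta v .\qedhere
\end{align*}
\end{proof}

The guaranteed decrease is a convex function of $r_t$. A single use of Jensen's inequality thus
turns it into a bound on the criterion of \citet{robin},
\[ \G:=\frac1T\sum_{t<T}\E[\norm{\nabla f(x_t)}]. \]

\begin{theorem}[Convergence to the floor]\label{thm:speed}
Run Clip-SGD on an $(L_0,L_1)$-smooth function $f$ with $\Delta:=f(x_0)-\inf f<\infty$.
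Assume $\theta<1$, and let $\zeta=1/(1-\theta)$. Then for every $T\ge1$,
\[
\G\le\zeta\Phi+\frac Rc+\min\Big(\sqrt R,\ \frac{R}{\zeta\Phi}\Big),
\qquad\text{where}\qquad R=\zeta\Big(\frac{\Delta}{\eta T}+\theta v\Big).
\]
When $\sigma=0$, the minimum is read as $\sqrt R$.
\end{theorem}

\begin{proof}
The function
\[ H(r):=\frac{cr(r-\zeta\Phi)}{c+r}=c(r-c-\zeta\Phi)+\frac{c^2(c+\zeta\Phi)}{c+r} \]
is convex on $\R_+$. Summing \Theorem{descent} over $t<T$ and applying Jensen's inequality,
\[ H(\G)\le\frac1T\sum_{t<T}\E[H(r_t)]\le R . \]
With $B=\zeta\Phi+R/c$, this rearranges to $\G(\G-B)\le R$. If $\G\le B$ we are done. Otherwise
$\G\ge\max(\G-B,\zeta\Phi)$, so that $(\G-B)^2\le R$ and $\zeta\Phi\,(\G-B)\le R$.
\end{proof}

The bound is concave in $\Delta$, so it also holds for a random $x_0$ with
$\Delta=\E[f(x_0)]-\inf f$. To compare it with the earlier rate, take $p=2$ and
$\eta\bar\beta<1$, and write $\delta=\Delta/(\eta T)$ and $\zeta'=1/(1-\eta\bar\beta)\ge\zeta$.
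Keeping only the branch $\sqrt R$, and using $v/c\le\sqrt v$ and
$\sqrt{\zeta\theta}+\zeta\theta\le2\zeta\sqrt\theta$, we find
\begin{align*}
\text{\citet[Theorem 2]{robin}:}\quad
&\G\le\sqrt{2\zeta'\delta}+\frac{2\zeta'\delta}{c}+2\zeta'\sqrt{\eta\bar\beta}\,\sigma
+6\zeta'\min(\sigma^2/c,3\sigma),\\
\text{\Theorem{speed}:}\quad
&\G\le\sqrt{\zeta\delta}+\frac{\zeta\delta}{c}+\zeta\sqrt{2\eta\bar\beta}\,\min(\sigma,c)+\zeta\Phi .
\end{align*}
As $\Phi\le\min(\sigma^2/(4c),\sigma)$, all four terms are smaller, which proves the conjecture
mentioned above. The other branch improves the order in $T$. The first line, at its best
stepsize, exceeds its own floor by order $T^{-1/4}$. For $\sigma>0$ and any $p$,
\Theorem{speed} with $\eta=1/(\bar\beta\sqrt T)$ gives
\begin{equation}\label{eq:tuned}
\G\le\Phi+\frac1{\sqrt T}\Big[\Phi+(2\bar\beta\Delta+v)\Big(\frac1c+\frac1\Phi\Big)\Big].
\end{equation}
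Under finite variance, neither the floor nor the exponent in \eqref{eq:tuned} can be improved by
another admissible constant stepsize. A single instance shows this for all stepsizes and
horizons at once.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $p=2$ and $\sigma,c,L_0>0$. There exist a quadratic $f(x)=\lambda x^2/2$ on $\R$ with
$0<\lambda\le L_0$, an oracle of variance $\sigma^2$, a point $x_0$ and a constant $\gamma>0$
such that
\[ \forall\eta\in(0,2/L_0],\quad\forall T\ge1,\qquad\G\ge\Phi+\frac{\gamma}{\sqrt T}. \]
\end{theorem}

The oracle is two-point, as in \citet{koloskova}, but its atoms and weights vary with the
position. We need two facts, in which $\kappa=c/(c+\Phi)$.
\begin{itemize}
\item \Lemma{oracle} builds real random variables $(X_y)_{y\in\R}$ of mean $\Phi+y$ and variance
$\sigma^2$.
\item \Lemma{potential} provides a polynomial $V$, bounded above and with $V'(0)=1$, and constants
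$\gamma_0>0$ and $h_0\in(0,1]$ such that, for all $y\in\R$ and $h\in(0,h_0]$,
\begin{equation}\label{eq:potential}
\kappa y\ge\gamma_0(h+y^2)+\frac{V(y)-\E[V(y-h\Pc X_y)]}{h}.
\end{equation}
\end{itemize}

\begin{proof}
Take $\lambda=h_0L_0/2$, so that $h:=\eta\lambda\le h_0$. At the point $x$, the oracle returns
$X_y$ for $y=\lambda x-\Phi$. Then $y_t=f'(x_t)-\Phi$ evolves by $y_{t+1}=y_t-h\Pc X_{y_t}$.
Choose $x_0$ so that $y_0$ maximizes $V$, and note that $y_0\ne0$ because $V'(0)=1$. When
\eqref{eq:potential} is averaged along the trajectory, its last term telescopes to
$(V(y_0)-\E[V(y_T)])/(hT)\ge0$. Moreover $|y_t|\ge|y_0|/2$ as long as $t\le|y_0|/(2ch)$.
Using $|f'(x_t)|\ge\Phi+y_t$, we obtain
\[
\kappa(\G-\Phi)\ge\gamma_0\Big(h+\frac1T\sum_{t<T}\E[y_t^2]\Big)
\ge\gamma_0\Big(h+\frac{y_0^2}{4}\min\Big(1,\frac{|y_0|}{2chT}\Big)\Big)
\ge\gamma_0\min\Big(\frac{y_0^2}{4},\sqrt{\frac{|y_0|^3}{2cT}}\Big).\qedhere
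\]
\end{proof}

Two questions are left: the exact floor for $p<2$, and the exact worst case while
$\Delta/(\eta T)$ is not yet negligible. One formula answers both. Define
\begin{equation}\label{eq:U}
k(\tau)=\Big(\frac{1+\tau}{1+\tau^{1-p}}\Big)^{1/p},\qquad
U(r)=\inf_{\tau>0}\frac{c\tau+\max(-c,\ r-\sigma k(\tau))}{1+\tau}.
\end{equation}
Let $\psi$ be the greatest convex function below $r\mapsto rU(r)$ on $\R_+$, and set
$W(\delta)=\sup\{r\ge0:\psi(r)\le\delta\}$.

\begin{theorem}[Exact worst case for small steps]\label{thm:exact}
Fix $p\in(1,2]$, $\sigma,c,L_0>0$ and $L_1,\delta\ge0$. Let $\mathcal W(\eta,T)$ be the supremum
of $\G$ over all dimensions, $(L_0,L_1)$-smooth functions, oracles and starting points with
$\Delta\le\delta\eta T$. There is a constant $C$, depending only on the fixed parameters, such
that for all $\eta\in(0,1/\bar\beta]$,
\[
W(\delta)\le\liminf_{T\to\infty}\mathcal W(\eta,T)\le\sup_{T\ge1}\mathcal W(\eta,T)\le W(\delta)+C\eta .
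\]
\end{theorem}

Here the two ingredients are the solution of a moment problem and a construction that realizes
the convex envelope.
\begin{itemize}
\item \Lemma{exact}: in any dimension, $rU(r)$ is the infimum of $\mu\cdot\E[\Pc X]$ given
$\norm\mu=r$. It is negative for small $r>0$.
\item \Lemma{slopes}: if $w_1r_1U(r_1)+w_2r_2U(r_2)<\delta$ for positive weights of sum one, then
$\liminf_T\mathcal W(\eta,T)\ge w_1r_1+w_2r_2$.
\end{itemize}

\begin{proof}
By \Lemma{drift} and \Lemma{exact}, $\psi$ lies above the convex function $cr(r-\Phi)/(c+r)$.
Hence $\psi$ and $W(\delta)$ are finite. Fix $r_*>0$ with $b:=-\psi(r_*)>0$.

For the upper bound, $\omega=1$, and \eqref{eq:step} bounds the expected increment of $f$ by
$-\eta\psi(r_t)+\frac12\eta^2c^2(L_0+L_1r_t)$. Summation and Jensen's inequality give
$\psi(\G)\le\delta+\epsilon$, where $\epsilon=\frac12\eta c^2(L_0+L_1\G)$. For
$w=\epsilon/(\epsilon+b)$, convexity yields $\psi((1-w)\G+wr_*)\le(1-w)\delta\le\delta$.
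Therefore $\G\le W(\delta)(1+\epsilon/b)$. Finally $\epsilon=O(\eta)$, because \Theorem{speed}
with $\zeta\le2$ bounds $\G$ in terms of the fixed parameters.

For the lower bound, convexity and $\psi(r_*)<0$ show that $\psi(r)<\delta$ for values $r$
arbitrarily close to $W(\delta)$. On the real line, the convex envelope is the infimum over convex
combinations of two points, possibly equal \citep[Corollary 17.1.5]{rockafellar}. Each such $r$ is
thus of the form $w_1r_1+w_2r_2$ required by \Lemma{slopes}.
\end{proof}

The exact floor is therefore $W(0)$ for every $p$. By \Lemma{values}, it equals $\Phi$ if $p=2$
or $\sigma\ge pc/(p-1)$. In the remaining cases it lies in $[\Phi/2,\Phi]$, and is asymptotic to
$\Phi$ as $\sigma/c\to0$.

It also follows that lowering any one of the four unit coefficients of \Theorem{speed} makes it
false, already for $p=2$. Indeed, as $\eta\to0$ the bound tends to
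$\Phi+\delta/c+\min(\sqrt\delta,\delta/\Phi)$. \Lemma{values} shows that these four terms are
needed in full for $\delta=0$, $\delta\to\infty$, $c\to\infty$ and $\delta\to0$ respectively.

To test large steps, take $p=2$, $L_1=0$ and $f(x)=\frac12L_0\norm x^2$ on $\R^2$, with symmetric
noise of norm $\sigma$ orthogonal to $x$. In the absence of clipping,
$r_{t+1}^2=(1-2\theta)^2r_t^2+4\theta^2\sigma^2$. If $r_0^2=\zeta\theta\sigma^2$ and
$c^2\ge\zeta\sigma^2$, clipping never occurs and $\G=\sigma\sqrt{\zeta\theta}$. For every
$\theta<1$, this is exactly the limit of our bound as $T,c\to\infty$. At $\eta\bar\beta=2$ and
$\sigma=0$, the iterates alternate between $\pm x_0$ whenever $r_0\le c$, so the threshold $2$
cannot be raised.

\paragraph{Conclusion.}
Under finite variance, the worst-case average gradient norm of Clip-SGD with a tuned constant
stepsize is $\Phi+\Theta(T^{-1/2})$, where $\Phi$ is $\sigma^2/(4c)$ for $\sigma\le2c$ and
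$\sigma-c$ beyond. Under a moment of any order $p\in(1,2]$, the small-step worst case is
$W(\Delta/(\eta T))$, which depends neither on the dimension nor on $(L_0,L_1)$. We have not
determined the exact worst case at a fixed positive stepsize, nor the largest stable stepsize
when $L_1>0$. Since Lemmas~\ref{lem:drift} and~\ref{lem:second} concern a single random vector,
they may also be useful when the noise level depends on the iterate, as in \citet{lobanov} and
\citet{nekrasova}.

\newpage
\appendix
\section{Appendix: Proofs of the lemmas}

Unless stated otherwise, $X$ is a random vector of $\R^d$ with mean $\mu=re$, where $r\ge0$ and
$\norm e=1$, and $\E[\norm{X-\mu}^p]\le\sigma^p$. We abbreviate
\[ g=\Pc X,\qquad u=e\cdot\E[g],\qquad q=\E[\norm g^2],\qquad N=\E[(X-\mu)\cdot g]. \]
The first two lemmas follow from three estimates of the covariance $N$, proved in \Lemma{cov}:
\[
\text{(a)}\ \ N\ge q+c(r-u)-ru,\qquad
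\text{(b)}\ \ N\le q+c\Phi,\qquad
\text{(c)}\ \ N\le(2c)^{2-p}\sigma^p .
\]

\begin{lemma}\label{lem:drift}
We have $u\ge c(r-\Phi)/(c+r)$, and hence $\mu\cdot\E[g]=ru\ge cr(r-\Phi)/(c+r)$.
\end{lemma}

\begin{proof}
Comparing (a) with (b), the term $q$ cancels and leaves $cr-(c+r)u\le c\Phi$.
\end{proof}

\begin{lemma}\label{lem:second}
We have $\max(1,r/c)\,q-ru\le\dfrac{cr\Phi}{c+r}+v$.
\end{lemma}

\begin{proof}
We treat each argument of the maximum in turn.
\begin{itemize}
\item Since $X\cdot g\ge\norm g^2$, we have $q-ru\le N\le(2c)^{2-p}\sigma^p$ by (c). Also
$q-ru\le c^2+cr\Phi/(c+r)$ by \Lemma{drift}. Together these give $q-ru\le cr\Phi/(c+r)+v$.
\item Let $z=q-cu$, so that $z\le c(c-u)$. By (a), $N\ge z+r(c-u)\ge z(c+r)/c$. By (b), (c) and
$q\le c^2$, we have $N\le c\Phi+v$. Thus
\[ \frac rc\,q-ru=\frac{rz}{c}\le\frac{r}{c+r}(c\Phi+v)\le\frac{cr\Phi}{c+r}+v.\qedhere \]
\end{itemize}
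\end{proof}

\begin{lemma}\label{lem:cov}
The inequalities \textup{(a)}, \textup{(b)} and \textup{(c)} hold.
\end{lemma}

The idea of using this covariance comes from \citet[Lemma A.4]{robin}, where it serves for
$r\ge c$ together with the estimate $X\cdot g\ge c\norm X-c^2/4$. We replace that estimate by an
identity, which produces the cancellation in \Lemma{drift}. The interpolation in (c) is standard;
see \citet{elbakkali}. The constant $(p-1)^{p-1}/p^p$ in \eqref{eq:phi} also occurs in bias bounds
for means inside the ball (\citealp[Lemma A.6]{robin}; \citealp[Lemma 4.1]{nekrasova}).

\begin{proof}
(a) Either $X=g$, or $\norm g=c$ and $X-g$ is a positive multiple of $g$. In both cases
\[ X\cdot g=\norm g^2+c\norm{X-g}. \]
Take expectations, and use $\E[\norm{X-g}]\ge e\cdot\E[X-g]=r-u$ and $N=\E[X\cdot g]-ru$.

(b) Let $p'=p/(p-1)\ge2$ and $\tau=q/c^2\in[0,1]$. Since $\norm g\le c$, we have
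$\E[\norm g^{p'}]\le c^{p'}\tau$. By H\"older's inequality and \eqref{eq:phi},
$N\le c\sigma\tau^{1-1/p}\le c(\Phi+c\tau)=c\Phi+q$.

(c) As $X-\mu$ is centered, $N=\E[(X-\mu)\cdot(g-\Pc\mu)]$. The projection is $1$-Lipschitz, so
$\norm{g-\Pc\mu}\le\min(\norm{X-\mu},2c)\le\norm{X-\mu}^{p-1}(2c)^{2-p}$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $f$ be $(L_0,L_1)$-smooth and $A=L_0+L_1\norm{\nabla f(x)}$. If $\eta cL_1\le2$ and
$\norm{y-x}\le\eta c$, then $f(y)\le f(x)+\nabla f(x)\cdot(y-x)+\frac12\omega A\norm{y-x}^2$.
\end{lemma}

\begin{proof}
Let $h=\norm{y-x}$, and let $z_s$ be the point of $[x,y]$ at distance $s$ from $x$. For
$sL_1\le1$, Definition~\ref{def:smooth} gives $\norm{\nabla f(z_s)-\nabla f(x)}\le As$. If
$hL_1>1$, this implies $L_0+L_1\norm{\nabla f(z_{1/L_1})}\le2A$. A second use of the definition,
from $z_{1/L_1}$, gives for $1/L_1<s\le h$
\[ \norm{\nabla f(z_s)-\nabla f(x)}\le A/L_1+2A(s-1/L_1)=As+A(s-1/L_1). \]
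Integrating over $[0,h]$ bounds the remainder by
$\frac12A\big(h^2+(h-1/L_1)_+^2\big)\le\frac12\omega Ah^2$.
\end{proof}

From here on, $\sigma>0$.

\begin{lemma}\label{lem:oracle}
Let $p=2$ and $\kappa=c/(c+\Phi)$. There are real random variables $(X_y)_{y\in\R}$ of mean
$\Phi+y$ and variance $\sigma^2$ with the following properties. The function
$u(y)=\E[\Pc X_y]$ is nondecreasing, and $u(y)=\kappa y-\kappa'y^2+O(|y|^3)$ near $0$ for some
$\kappa'>0$. The function $q(y)=\E[(\Pc X_y)^2]$ is at least some $q_0>0$ near $0$.
\end{lemma}

\begin{proof}
For $m$ close to $0$, put $s=\sigma/2$ if $\sigma<2c$, and $s=\sqrt{c^2-m^2}$ if $\sigma\ge2c$.
Then $0<s\le\sigma$ and $m^2+s^2\le c^2$, so $\ell:=m-s^2/(c-m)$ lies in $[-c,m)$. Let $g$ take
the two values $\ell$ and $c$, with mean $m$. Its variance is $(c-m)(m-\ell)=s^2$. The variable
$X=\ell+(\sigma/s)(g-\ell)$ has variance $\sigma^2$, satisfies $\Pc X=g$, and has mean
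\[
\rho(m)=m+\frac{s(\sigma-s)}{c-m}=
\begin{cases}
m+\dfrac{\sigma^2}{4(c-m)}&\text{if }\sigma<2c,\\[8pt]
\sigma\sqrt{\dfrac{c+m}{c-m}}-c&\text{if }\sigma\ge2c.
\end{cases}
\]
In both cases $\rho(0)=\Phi$ and $\rho'(0)=1/\kappa$. The second derivative $\rho''(0)$ is
$\sigma^2/(2c^3)$ or $\sigma/c^2$, hence positive. For $|y|\le\bar y$ with $\bar y>0$ small, let
$X_y$ be the variable above with $m=\rho^{-1}(\Phi+y)$. Then $u(y)=\rho^{-1}(\Phi+y)$ has the
stated expansion, and $q(y)\ge s^2$. For $\pm y>\bar y$, set $X_y=X_{\pm\bar y}+(y\mp\bar y)$.
Since $\Pc$ is nondecreasing on $\R$, so is $u$. All the $X_y$ can be realized measurably from one
uniform variable $\xi$.
\end{proof}

\begin{lemma}\label{lem:potential}
For the variables of \Lemma{oracle}, there are $a,K,\gamma_0>0$ and $h_0\in(0,1]$ such that
$V(y)=y+\frac a2y^2-\frac K4y^4$ satisfies \eqref{eq:potential} for all $y\in\R$ and
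$h\in(0,h_0]$.
\end{lemma}

\begin{proof}
Take $a=\kappa'/(2\kappa)$, and write
\[ \kappa y-V'(y)u(y)=\big[\kappa y-(1+ay)u(y)\big]+Ky^3u(y). \]
The last term is nonnegative, because $u$ is nondecreasing and $u(0)=0$. The bracket is
$\frac12\kappa'y^2+O(|y|^3)$, hence at least $\frac14\kappa'y^2$ on some interval
$[-\epsilon,\epsilon]$. Outside this interval, the bracket is at least $-C_1y^2$ since $|u|\le c$,
while $yu(y)$ is bounded below by a positive constant. We can therefore fix $K$ such that
\[ \forall y\in\R,\qquad\kappa y-V'(y)u(y)\ge\tfrac14\kappa'y^2 . \]
Next, $q(y)\ge q_0-C_2y^2$ on all of $\R$ for some $C_2$, and $V''(z)\ge a-6K(y^2+h^2c^2)$
whenever $|z-y|\le hc$. Taylor's formula then gives, with $C_3$ independent of $y$ and $h$,
\begin{align*}
\kappa y+\frac{\E[V(y-h\Pc X_y)]-V(y)}{h}
&\ge\kappa y-V'(y)u(y)+\frac h2\Big(aq(y)-6Kc^2(y^2+h^2c^2)\Big)\\
&\ge\frac{\kappa'}{4}y^2+\frac h2\Big(aq_0-C_3(y^2+h^2)\Big).
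\end{align*}
If $C_3h\le\kappa'/4$ and $C_3h^2\le aq_0/2$, this is at least
$\frac18\kappa'y^2+\frac14aq_0h$.
\end{proof}

\begin{lemma}\label{lem:exact}
For every $d\ge1$ and $r\ge0$, the infimum of $u$ over the admissible vectors $X$ is $U(r)$, as
defined in \eqref{eq:U}. Moreover $U(r)\le\min(r,c)$, and $U(r)<0$ for all sufficiently small
$r\ge0$.
\end{lemma}

The worst case is one-dimensional. \citet{cox} found the same phenomenon for the distance between
the mean and the $p$-center of gravity.

\begin{proof}
Letting $\tau\to0$ and $\tau\to\infty$ in \eqref{eq:U} shows that $U(r)\le\min(r,c)$. As
$k(\tau)\sim\tau^{1-1/p}$ near $0$, some $\tau<1$ has $\sigma k(\tau)>c\tau$. Then $U(r)<0$ for
$r<\sigma k(\tau)-c\tau$.

For $\tau>0$, let $Z$ equal $-\sigma k(\tau)$ with probability $1/(1+\tau)$, and
$\sigma k(\tau)/\tau$ otherwise. It is centered and $\E[|Z|^p]=\sigma^p$. For $X=(r+Z)e$, the value
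of $u$ is at most the fraction in \eqref{eq:U}. So the infimum is at most $U(r)$.

Conversely, let $X$ be admissible. Put $Y=S\norm X$, where $S$ is a random sign with
$\E[S\mid X]=e\cdot X/\norm X$ on $\{X\ne0\}$. Then
\[
\E[Y\mid X]=e\cdot X,\qquad\E[\Pc Y\mid X]=e\cdot\Pc X,\qquad\E[(Y-r)^2\mid X]=\norm{X-\mu}^2 .
\]
Thus $\E[Y]=r$ and $\E[\Pc Y]=u$. Since $p\le2$, conditional Jensen gives
$\E[|Y-r|^p]\le\sigma^p$. Let $\pi=\mathbb P(Y>c)$.
\begin{itemize}
\item If $\pi=0$ then $u\ge r$, and if $\pi=1$ then $u=c$. In both cases $u\ge U(r)$.
\item Otherwise let $\tau=\pi/(1-\pi)$. The means of $Y$ given $\{Y\le c\}$ and $\{Y>c\}$ are
$r-z$ and $r+z/\tau$ for some $z\ge0$. Jensen's inequality on each event gives
$z^p(1+\tau^{1-p})/(1+\tau)\le\sigma^p$, that is, $z\le\sigma k(\tau)$. On $\{Y\le c\}$, the value
$\Pc Y=\max(-c,Y)$ is convex in $Y$. Hence
\[ u\ge\frac{c\tau+\max(-c,\,r-z)}{1+\tau}\ge U(r).\qedhere \]
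\end{itemize}
\end{proof}

\begin{lemma}\label{lem:slopes}
In the setting of \Theorem{exact}, let $r_1,r_2\ge0$ and $w_1,w_2>0$ be numbers with $w_1+w_2=1$
and $\sum_jw_jr_jU(r_j)<\delta$. Then $\liminf_T\mathcal W(\eta,T)\ge\sum_jw_jr_j$ for every
$\eta>0$.
\end{lemma}

We build a function on $\R$ with two long affine pieces, which the iterates cross from left to
right in about $w_1T$ and $w_2T$ steps. Constants in $O(\cdot)$ are deterministic and independent
of $T$.

\begin{proof}
Call a real variable $Z$ a noise if it is centered and $\E[|Z|^p]\le\sigma^p$. By \Lemma{exact},
there is a noise $Z_0$ with $\E[\Pc Z_0]<0$. There are also noises $Z_1,Z_2$ such that the numbers
$u_j=\E[\Pc(r_j+Z_j)]$ satisfy $D:=\sum_jw_jr_ju_j<\delta$. We may assume $u_j\ne0$: otherwise,
mix the law of $Z_j$ with a small amount of the zero noise if $r_j>0$, or of $Z_0$ if $r_j=0$.
Label the indices so that $r_1u_1\le r_2u_2$, and let $s_j=-\operatorname{sign}(u_j)$.

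\emph{The function.} Let $x_0=0$. To the right of $0$, place consecutively a ramp, an interval
$I_1$, a ramp, an interval $I_2$ and a last ramp. Each ramp has length $1+(r_1+r_2)/L_0$, and
$|I_j|=\eta|u_j|w_jT$. Let $f(0)=0$, and let $f'$ be continuous, equal to $s_jr_j$ on $I_j$,
affine on the ramps, and zero elsewhere. Then $f'$ is $L_0$-Lipschitz.

The function varies by $O(1)$ on each ramp. Its values at the right ends of $I_1$ and $I_2$ are
$-\eta Tw_1r_1u_1+O(1)$ and $-\eta TD+O(1)$. If $D<0$, then $r_1u_1<0$, so $f$ is nondecreasing up
to the end of $I_1$ and both values tend to $+\infty$. In that case $\inf f=0$ for large $T$. If
$D\ge0$, then $w_1r_1u_1\le D$, so $\inf f\ge-\eta TD-O(1)$. Either way, $\Delta\le\delta\eta T$
for large $T$.

\emph{The oracle.} On $I_j$, return $f'(x)+s_jZ_j$. The velocity
$\nu(x):=-\E[\Pc\nabla f_\xi(x)]$ then equals $|u_j|$ on $I_j$. Among the three pairs $(0,Z_0)$,
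$(s_1r_1,s_1Z_1)$ and $(s_2r_2,s_2Z_2)$, let $(\bar s,\bar Z)$ have the largest first entry.
Outside $I_1\cup I_2$, return $f'(x)+\bar Z$. We have $f'\le\bar s$ and
$\E[\Pc(\bar s+\bar Z)]<0$, so $\nu$ is bounded below on $\R$ by some $\nu_0>0$ independent of $T$.

\emph{Occupation times.} Write $x_t=\eta\sum_{i<t}\nu(x_i)+\eta M_t$. The martingale $(M_t)$ has
increments of variance at most $c^2$. By Doob's inequality, $M=\max_{t\le T}|M_t|$ satisfies
$\E[M]\le2c\sqrt T$. Suppose that an interval $J$, on which $\nu\ge\nu_J$, is visited $n\ge1$ times
before $T$, first at time $s$ and last at time $t$. As $\nu>0$ everywhere,
\[ \eta\nu_J(n-1)\le x_t-x_s+2\eta M . \]
Consequently, the number $n_j$ of visits to $I_j$ is at most $w_jT+O(1+M)$. The middle ramp
receives $O(1+M)$ visits. So does the half-line to the left of $I_1$, for which $x_s=x_0=0$.
We now bound $n_j$ from below.
\begin{itemize}
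\item If no iterate before $T$ lies to the right of $I_2$, then $n_1+n_2\ge T-O(1+M)$. With the
upper bounds, this gives $n_j\ge w_jT-O(1+M)$ for both $j$.
\item Otherwise, let $t$ be the first time to the right of $I_j$, and $s<t$ the last earlier time
to its left. All iterates in between lie in $I_j$, so
$|I_j|\le x_t-x_s\le\eta(c+|u_j|n_j+2M)$. Again $n_j\ge w_jT-O(1+M)$.
\end{itemize}
Taking expectations, $\G\ge\sum_jr_j\E[n_j]/T\ge\sum_jw_jr_j-O(T^{-1/2})$.
\end{proof}

\begin{lemma}\label{lem:values}
The function $W$ has the following properties.
\begin{itemize}
\item[\textup{(i)}] $\max(\sqrt\delta,\delta/c)\le W(\delta)\le\Phi+\delta/c+\min(\sqrt\delta,\delta/\Phi)$.
\item[\textup{(ii)}] $W(0)=\Phi$ if $p=2$ or $\sigma\ge pc/(p-1)$. Otherwise $W(0)\ge\Phi/2$, and
$W(0)/\Phi\to1$ as $\sigma/c\to0$ with $p$ fixed.
\item[\textup{(iii)}] If $p=2$, then $W(\delta)=\Phi+\delta/c+\delta/\Phi+O(\delta^2)$ as $\delta\to0$.
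\end{itemize}
\end{lemma}

\begin{proof}
All the lower bounds use the fact that $rU(r)\le\delta$ implies $r\le W(\delta)$.

(i) The left inequality follows from $U(r)\le\min(r,c)$. The right one follows from
$\psi(r)\ge cr(r-\Phi)/(c+r)$, by the rearrangement in the proof of \Theorem{speed}.

(ii) If $\tau\in(0,1]$ and $r=\sigma k(\tau)-c\tau\ge0$, then $U(r)\le0$ by \eqref{eq:U}. Hence
\[
W(0)\ge\sup_{0<\tau\le1}\big(\sigma\chi(\tau)\tau^{1-1/p}-c\tau\big),
\qquad\chi(\tau)=\Big(\frac{1+\tau}{1+\tau^{p-1}}\Big)^{1/p}.
\]
The maximizer in \eqref{eq:phi} is $\tau_*=\min\big(1,((p-1)\sigma/(pc))^p\big)$. If $p=2$ or
$\tau_*=1$, then $\chi(\tau_*)=1$ and $W(0)=\Phi$. Otherwise $\Phi$ is given by its first branch.
There, $\chi\ge2^{-1/p}$ gives $W(0)\ge\Phi/2$, since that branch is proportional to $\sigma^p$.
Moreover $\sigma\tau_*^{1-1/p}=p\Phi$, so $W(0)\ge\Phi-p\Phi(1-\chi(\tau_*))$, and
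$\chi(\tau_*)\to1$ as $\sigma/c\to0$.

(iii) By Lemmas~\ref{lem:oracle} and~\ref{lem:exact}, the point $r=\Phi+y$ satisfies
$rU(r)\le(\Phi+y)u(y)=\kappa\Phi y+O(y^2)$ as $y\downarrow0$. Since
$1/(\kappa\Phi)=1/c+1/\Phi$, this matches the upper bound in (i) up to $O(\delta^2)$.
\end{proof}

\end{document}
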